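# Newton's Method with Line Search Can Fail on Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Newton-type methods for convex optimization converge superlinearly under metric $q$-subregularity with $q>1/2$. Every convex polynomial is $q$-subregular at its minimizers for some $q>0$, and the classical theory of multiple roots suggests that at least a linear rate should survive for small $q$. We show that it does not, and that without regularization even convergence to a solution is lost. We construct a coercive polynomial in three variables, with positive definite Hessian at all points but one, on which Newton's method with Armijo backtracking converges to a nonstationary point from an open set of starting points. A polynomial in five variables does the same for exact line search. If the Hessian is regularized by any positive power of the gradient norm, convergence can still be sublinear from an open set. For the algorithm of Mordukhovich, Yuan, Zeng and Zhang, this happens with unit steps on a polynomial in two variables.

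## 1 Introduction

This paper concerns Newton-type methods for the composite convex problem
$$\min_{x}\ F(x):=f(x)+g(x),\tag{1.1}$$
with a smooth loss $f$ and a possibly nonsmooth regularizer $g$. Our results are negative, so we work in the most favorable setting: $g=0$, the loss is a convex polynomial, and Hessians and subproblem solutions are exact. The proximal Newton iteration then reads
$$d^k:=-\big(\nabla^2f(x^k)+\alpha_kI\big)^{-1}\nabla f(x^k),\qquad x^{k+1}:=x^k+t_kd^k.\tag{1.2}$$
The choice $\alpha_k=0$ gives the *damped Newton method* [4, Section 9.5]. The *regularized method* uses
$$\alpha_k:=\min\{\bar\alpha,\ c\|\nabla f(x^k)\|^\rho\},\qquad \bar\alpha,c,\rho>0.\tag{1.3}$$
Under *exact line search*, $t_k$ minimizes $f(x^k+td^k)$. Under *Armijo backtracking* with parameters $\theta,\gamma\in(0,1)$, it is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$f(x^k+td^k)\le f(x^k)+\theta t\,\nabla f(x^k)^Td^k.\tag{1.4}$$

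Fast local convergence of the regularized method without strong convexity was proved under Lipschitzian error bounds in [9, 12]. Mordukhovich, Yuan, Zeng and Zhang [11, Algorithm 1] take $\rho\in(0,1]$ and accept the unit step if it passes a residual test. Otherwise they backtrack on
$$f(x^k+td^k)\le f(x^k)-\theta\alpha_kt\|d^k\|^2.\tag{1.5}$$
For suitable $\rho$ they obtain a superlinear rate when $\partial F$ is *metrically $q$-subregular* with $q>1/2$. This means that
$$\operatorname{dist}(x;\operatorname{argmin}F)\le\kappa\operatorname{dist}(0;\partial F(x))^q$$
near a solution. Lee and Wright [8] extend the theory to generalized equations and weaker smoothness, within the same range of $q$.

What happens for $q\le1/2$? Polynomials are the natural test case, because the Łojasiewicz inequality gives them some $q>0$. Newton's method converges linearly to a multiple root in one variable, and from suitable starting regions to regular singularities in several variables [6]. One may therefore hope that convexity and a line search give a linear rate on every convex polynomial.

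Failures of the damped method are known for less rigid functions. Mascarenhas [10] found Newton iterates that satisfy the Wolfe conditions and converge to a nonstationary point. The closest work to ours is that of Jarre and Toint [7], who gave strictly convex $C^2$ examples for both Wolfe and exact line search. Bolte and Pauwels [3] built convex $C^k$ counterexamples for many other methods by interpolating infinite families of level sets. As far as we know, none of these examples is a convex polynomial, and [7, 10] establish failure for particular starting points. Dai's polynomial counterexample for BFGS [5] is nonconvex. The convergence theory for analytic functions [1] requires an angle condition that Newton directions need not satisfy.

We prove the following.

**(1)** *The damped Newton method can converge to a nonstationary point of a strictly convex coercive polynomial, from an open set of starting points.* Three variables suffice for Armijo backtracking (Theorem 6.2), and five for exact line search (Theorem 5.1). In particular, random initialization does not restore convergence.

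**(2)** *No exponent $\rho>0$ in (1.3) guarantees a linear rate on convex polynomials* (Theorem 6.3). With $\rho=1$, Algorithm 1 of [11] can take only unit steps and still have an error of exact order $1/k$ (Theorem 3.1).

**(3)** *On strongly convex polynomials of a fixed degree in three variables, the damped method can need a power of the condition number many iterations to reach a fixed accuracy* (Corollary 6.4).

All statements concern exact arithmetic. The polynomials in (1) come from an approximation argument. We do not estimate their degrees or claim that the dimensions are minimal.

Section 2 contains two lemmas that produce convex polynomials. Section 3 treats the algorithm of [11]. Section 4 lifts a finite cycle of points to a family of cycles that shrink to the origin. Sections 5 and 6 design attracting cycles for the two line searches.

## 2 Preliminaries on Convex Polynomials

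Norms are Euclidean, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. The letters $c_0$ and $C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $a/b$ stays between two positive constants.

**Lemma 2.1.** *Let the polynomial $f_0$ be convex near the origin, and let $m$ be an integer with $2m>\deg f_0$. For all large $\Lambda$, the polynomial $f_0+\Lambda\|x\|^{2m}$ is coercive and has a positive definite Hessian at every $x\ne0$.*

*Proof.* The Hessian of $\|x\|^{2m}$ is at least $2m\|x\|^{2m-2}I$. Outside a ball on which $f_0$ is convex, we have $\|\nabla^2f_0(x)\|\le C\|x\|^{2m-2}$. Coercivity follows by comparing degrees. ∎

The next lemma prescribes a convex polynomial to high order at points where its Hessian may be singular. The proof combines standard gluing and approximation arguments.

**Lemma 2.2.** *Let $Z=\{z_j\}\subset\mathbb R^n$ be finite. For each $j$, let $\chi_j$ be a $C^\infty$ function near $z_j$ with $\nabla^2\chi_j(z)\succeq c_0\|z-z_j\|^6I$, and let $\ell_j$ be its affine approximation at $z_j$. Assume that*
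$$\ell_j(z_j)>\ell_i(z_j)\quad\text{for all }i\ne j.\tag{2.1}$$
*Then there is a polynomial $\chi$ whose derivatives of orders $0,\dots,8$ at each $z_j$ agree with those of $\chi_j$, and which satisfies*
$$\nabla^2\chi(z)\succeq c_0\min\{1,\operatorname{dist}(z;Z)\}^6I\quad\text{on }\mathbb R^n.\tag{2.2}$$

*Proof.* We first build a smooth interpolant. Fix a smooth cutoff $\varrho$ that equals $1$ on $\mathbb B_1$ and $0$ outside $\mathbb B_2$. Fix also a smooth, convex, Lipschitz, radial function $\sigma$ that vanishes on $\mathbb B_{1/2}$ and has a positive definite Hessian elsewhere. Put
$$\tilde\chi_j(z):=\ell_j(z)+\varrho\Big(\frac{z-z_j}r\Big)\big(\chi_j(z)-\ell_j(z)\big)+C_1r^2\sigma\Big(\frac{z-z_j}r\Big).$$
The Hessian of the middle term is bounded independently of small $r$. Hence, for a large $C_1$ independent of $r$, the Hessian of $\tilde\chi_j$ is positive definite away from $z_j$. Also $\tilde\chi_j=\chi_j$ near $z_j$, and $\tilde\chi_j\to\ell_j$ locally uniformly as $r\downarrow0$. By (2.1), we can fix $r$ so that $\tilde\chi_j(z_j)>\tilde\chi_i(z_j)$ for $i\ne j$.

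Let $\mathcal M$ be the convolution of the function $y\mapsto\max_jy_j$ with an even smooth probability density of small support. It is convex, and its partial derivatives are nonnegative with sum one. Therefore $\tilde\chi:=\mathcal M((\tilde\chi_j)_j)$ has a positive definite Hessian off $Z$ and equals $\chi_j$ near $z_j$. In particular, it satisfies (2.2) on every ball.

We now pass to a polynomial. Choose $R$ so that $Z$ lies in the interior of $\mathbb B_{R/2}$. Let $\mathcal H$ be a linear Hermite interpolation operator that matches derivatives up to order $8$ on $Z$ by polynomials of a fixed degree. On any fixed ball containing $Z$, Taylor's formula gives
$$\|\nabla^2(v-\mathcal Hv)(z)\|\le C\|v\|_{C^9}\operatorname{dist}(z;Z)^7.\tag{2.3}$$
Approximate $\tilde\chi$ closely in $C^9(\mathbb B_{2R})$ by a polynomial $\pi_0$. By (2.3), the polynomial $\pi:=\pi_0+\mathcal H(\tilde\chi-\pi_0)$ satisfies (2.2) on $\mathbb B_{2R}$, and it has the required derivatives on $Z$.

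Finally, put $v_m:=(\|z\|/R)^{2m}$ and $\chi:=\pi+v_m-\mathcal Hv_m$. As $m\to\infty$, we have $v_m\to0$ in $C^9(\mathbb B_{R/2})$, so the coefficients of $\mathcal Hv_m$ tend to zero. For large $m$, estimate (2.2) holds on $\mathbb B_{R/2}$ by (2.3). It holds on $\mathbb B_{2R}\setminus\mathbb B_{R/2}$ because $v_m$ is convex and $\nabla^2\pi$ is uniformly positive definite there. Outside $\mathbb B_{2R}$, the smallest eigenvalue of $\nabla^2v_m$ exceeds $1+\|\nabla^2(\pi-\mathcal Hv_m)\|$. ∎

## 3 Sublinear Convergence of the Proximal Newton-Type Algorithm

For $\rho<1$, sublinear convergence is elementary. Take $f(x)=x^M$ with $M\ge4$ even and $(M-1)(1-\rho)\ge2$, and start in $(0,1)$. Any step sizes $t_k\le1$ in (1.2)–(1.3) give
$$0\le x^k-x^{k+1}\le\min\{x^k/2,\ C(x^k)^2\}.$$
Thus the increments of $1/x^k$ are bounded, and
$$x^k\ge c_0/(k+1).\tag{3.1}$$

For $\rho=1$, the regularization is negligible on these functions and a different mechanism is needed. We use the convex polynomial
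$$\chi(z):=z^6-5z^4+23z^2.$$
Since $\chi'(1)=32$, $\chi''(1)=16$ and $\chi'''(1)=0$, the Newton map $\mathcal N(z):=z-\chi'(z)/\chi''(z)$ exchanges $1$ and $-1$ and has zero derivative at both. This attracting cycle is classical and is usually attributed to Barna [2]. We let one variable follow the cycle. Its gradient keeps $\alpha_k$ large enough to slow down a second variable, whose decrease in turn makes the line search accept the cycle.

**Theorem 3.1.** *For large $\Lambda$, the polynomial*
$$f(s,w):=s^{48}+(1+s^2)w^6-5s^{18}w^4+23s^{36}w^2+\Lambda(s^2+w^2)^{28}$$
*is coercive, is minimized at the origin, and has a positive definite Hessian elsewhere. Let $\rho=1$, $\bar\alpha,c>0$ and $\theta\in(0,1)$. Then there is a nonempty open set of starting points from which the unit step in (1.2)–(1.3) always satisfies both (1.4) and (1.5), and*
$$\lim_{k\to\infty}k\|x^k\|=2c/3.$$
*These are the iterates of [11, Algorithm 1], whatever the outcomes of its residual test.*

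*Proof.* Let $f_0$ be $f$ without its last term. Then
$$\partial_{ww}f_0\ge30(w^2-s^{18})^2+16s^{36}\ge c_0(w^4+s^{36}).$$
Away from the origin this gives $(\partial_{sw}f_0)^2/\partial_{ww}f_0\le C(s^2w^6+s^{34}w^2)$. Moreover,
$$\partial_{ss}f_0\ge2256s^{46}+2w^6-1530s^{16}w^4.$$
For $|s|\le1$, Young's inequality bounds each of $s^2w^6$, $s^{34}w^2$ and $s^{16}w^4$ by $|s|^{2/3}(s^{46}+w^6)$. Hence $f_0$ is convex near the origin, and Lemma 2.1 gives the first assertion.

Fix a small $\delta>0$ such that $\mathcal N$ at least halves the distance to $\{-1,1\}$ on the $\delta$-neighborhood $V$ of this set. Let $w=s^9z$ with $z\in V$ and $s>0$ small. Then
$$\partial_sf=48s^{47}+O(s^{53}),\qquad\partial_wf=s^{45}\big(\chi'(z)+O(s^2)\big),$$
$$\partial_{ss}f=O(s^{46}),\qquad\partial_{sw}f=O(s^{44}),\qquad\partial_{ww}f=s^{36}\big(\chi''(z)+O(s^2)\big).$$
In particular, $\alpha=cs^{45}(|\chi'(z)|+O(s^2))$. With $d=(s^2\tau,s^9u)$, the system (1.2) becomes
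$$\big(c|\chi'(z)|+O(s)\big)\tau+O(s^6)u=-48+O(s^6),$$
$$O(s)\tau+\big(\chi''(z)+O(s^2)\big)u=-\chi'(z)+O(s^2).$$
The unit step therefore leads to
$$s_+=s-\frac{48}{c|\chi'(z)|}s^2+O(s^3),\qquad z_+=\frac{z+u}{(1+s\tau)^9}=\mathcal N(z)+O(s).$$
Both $f(x+d)-f(x)$ and $\nabla f(x)^Td$ equal $48s^{49}\tau+O(s^{50})$, so (1.4) holds with $t=1$. Condition (1.5) follows because $\alpha\|d\|^2\le-\nabla f(x)^Td$.

For small $\bar s$, the open set $\{0<s<\bar s,\ z\in V\}$ is thus invariant. Along each orbit, $s_k\to0$ and $|z^k|\to1$. Hence $1/s_{k+1}-1/s_k\to3/(2c)$, which proves the limit. ∎

The algorithm evaluates $f$ only near the origin, so the growth of $\nabla f$ at infinity plays no role in this example.

## 4 Lifted Polynomials and Their Newton Directions

Without regularization, the first variable can only be slowed down by step sizes that tend to zero. We obtain such steps from cycles through points where $\nabla^2\chi$ is singular. Simply shrinking such a cycle would destroy convexity, since the mixed derivative with respect to $s$ would not vanish along the kernel. We remove this obstruction by shrinking at two different rates along oblique axes.

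Let $\chi$ be a polynomial on $\mathbb R^n$, $n\in\{2,4\}$, supplied by Lemma 2.2. Put
$$D:=\deg\chi,\qquad J:=6D+4,\qquad\varepsilon:=s^J.$$
We use two types of base function.

- **Type I:** $N:=J$ and $\beta(s):=\sum_{i=1}^{J+1}s^i/i$, a Taylor polynomial of $-\log(1-s)$.
- **Type II:** for an integer $L\ge4J$, let $M:=4L$, $N:=M+J$ and $\beta(s):=(1-1/M)s^M$.

For small $s>0$, define $\nu:=\beta'(s)/(s\beta''(s))$ and $\omega:=\nu\sqrt\varepsilon$. Then $\nu\asymp1/s$ for Type I and $\nu\asymp1$ for Type II. In both cases, as $s\downarrow0$,
$$\frac{\beta'(s)^2}{\beta''(s)}=\frac{s^N}\varepsilon\big(1+O(\varepsilon)\big),\qquad\omega=o(\varepsilon^{1/3}).\tag{4.1}$$

With blocks of size $n/2$, set
$$B:=\begin{pmatrix}0&-(N-2)(N-3)I\\ I&(2N-5)I\end{pmatrix},\qquad A:=NI-B.$$
The matrix $B$ maps the first coordinate block into the second. The matrix $A$ is diagonalizable with eigenvalues $2$ and $3$. If $\Pi_2,\Pi_3$ are its spectral projectors, write $s^A:=s^2\Pi_2+s^3\Pi_3$.

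For $x=(s,w)\in\mathbb R\times\mathbb R^n$ with $s\ne0$, and a fixed $\iota\in\{0,1\}$, define
$$z:=s^{-A}w,\qquad P(s,w):=s^N\Big(\chi(z)+\frac{\iota\varepsilon}2\|z\|^2\Big).$$
Since $N\ge3D+2$, this is a polynomial in $(s,w)$ divisible by $s^2$.

We write directions at $x$ as $d=(s\tau,s^Au)$. The point $x+td$ then has coordinates
$$s(t)=s(1+t\tau),\qquad z(t)=(1+t\tau)^{-A}(z+tu).\tag{4.2}$$
Differentiating gives
$$\nabla P(x)^Td=s^N(\psi_1\tau+p^Tu),\qquad d^T\nabla^2P(x)d=s^N(\psi_2\tau^2+2\tau b^Tu+u^THu).\tag{4.3}$$
Here $|\psi_1|+|\psi_2|\le C(1+\|z\|)^D$ for $|s|\le1$, and
$$p:=\nabla\chi(z)+\iota\varepsilon z,\qquad H:=\nabla^2\chi(z)+\iota\varepsilon I,\qquad b:=B^Tp-HAz+\iota J\varepsilon z.\tag{4.4}$$

Let $\mathcal C:=\{(s,w)\mid0<s\le1,\ \|w\|\le s^{3/2}\}$. Points with bounded $z$ lie in $\mathcal C$ when $s>0$ is small, because then $w=O(s^2)$.

**Lemma 4.1.** *Suppose that*
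$$b^TH^{-1}b\le C\varepsilon^{-2/3}\quad\text{for all small }s\ne0\text{ and all }z\notin Z\text{ near }Z.\tag{4.5}$$
*Then there is a coercive polynomial $f=\beta+P+\Omega$ with $\nabla f(0)=(\beta'(0),0)$ and $\nabla^2f(x)\succ0$ for all $x\ne0$. On $\mathcal C$, the derivatives of $\Omega$ of orders $0,1,2$ are $O(s^{N+2J+1})$.*

*Proof.* The integers $N$ and $J$ are even. Minimize the quadratic form in (4.3) over $u$, using (4.5) near $Z$ and (2.2) elsewhere. For small $s\ne0$ and $z\notin Z$, this gives
$$s^{-N}d^T\nabla^2P(x)d\ge-C\big(\varepsilon^{-2/3}+(1+\|z\|)^{2D}\big)\tau^2.\tag{4.6}$$

For Type I, put $Q:=\beta$. Then $s^{-N}d^T\nabla^2Q\,d\ge c_0s^{2-J}\tau^2$. If $\|w\|\le1$, then $\|z\|\le C|s|^{-3}$. Since $J-2>\max\{6D,2J/3\}$, this positive term dominates (4.6) for small $|s|$.

For Type II, put $Q:=(1-1/M)(s^{2L}+\|w\|^{2L})^2$ and $r:=\|w\|/|s|$. The inequality $\nabla^2(v^2)\succeq2v\nabla^2v$ gives
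$$s^{-N}d^T\nabla^2Q\,d\ge c_0s^{-J}(1+r^{2L})\tau^2.$$
This again dominates (4.6), because $\|z\|\le Cr/s^2$ and $L\ge D$.

By continuity, $Q+P$ is convex near the origin in both cases. Apply Lemma 2.1 with a large $m$ satisfying $2m\ge N+2J+3$, so that $\Omega=Q-\beta+\Lambda\|x\|^{2m}$. For Type II, the derivatives of $Q-\beta$ up to order two are $O(s^{5L-3})$ on $\mathcal C$, and $5L-3\ge N+2J+1$. This proves the bound on $\Omega$. ∎

The next lemma reduces the Newton step to the variable $z$. It applies to any $C^2$ function $f=\beta+P+\Omega$ and any regularization $\alpha=\alpha(x)\ge0$ for which
$$\|\nabla\Omega\|+\|\nabla^2\Omega\|+\alpha\le s^{N+2J}.\tag{4.7}$$
Its constants do not depend on $\Omega$ or $\alpha$.

**Lemma 4.2.** *Let $s>0$ be small and let $z$ range over a bounded set. Assume that (4.7) holds at the points of $\mathcal C$ with first coordinate in $[s/2,s]$, and that*
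$$H\succeq c_0\varepsilon I,\qquad b^TH^{-1}b=O(1).\tag{4.8}$$
*Then the direction (1.2) is well defined and satisfies*
$$\tau=-\nu\big(1+O(\omega)\big),\qquad\big(H+O(\varepsilon^2)\big)u=-p-\tau b+O(\nu\varepsilon^2).\tag{4.9}$$
*For $0\le t=O(\varepsilon)$, we have $z(t)=z+tu+O(\nu\varepsilon)$ and*
$$\varepsilon s^{-N}\nabla f(x+td)^Td=-1+\varepsilon\nabla\chi(z+tu)^Tu+O(\omega).\tag{4.10}$$

*Proof.* Put $K:=s^{2-N}\beta''(s)$, so that $K\nu^2\asymp1/\varepsilon$. In the variables $(\tau,u)$, the Newton system for $\beta+P$ is
$$(K+\psi_2)\tau+b^Tu=-K\nu-\psi_1,\qquad\tau b+Hu=-p.$$
By (4.7), including $\Omega$ and $\alpha$ changes each coefficient by $O(\varepsilon^2)$, which preserves (4.8). The Cauchy–Schwarz inequality gives $b^TH^{-1}p=O(\varepsilon^{-1/2})$. Eliminating $u$, we obtain
$$\big(K+O(1)\big)\tau=-K\nu+O(\varepsilon^{-1/2}).$$
This proves solvability and (4.9). It also follows that $u=O(1/\varepsilon)$.

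For $t=O(\varepsilon)$, we have $t\tau=O(\nu\varepsilon)$ and $tu=O(1)$, so (4.2) gives the formula for $z(t)$. By (4.1), the contribution of $\beta$ to the left side of (4.10) is $-1+O(\omega)$. To compute that of $P$, apply (4.3) at $x+td$. There the same direction $d$ has components $\tau/(1+t\tau)$ and $(1+t\tau)^{-A}u$, so the contribution is $\varepsilon\nabla\chi(z+tu)^Tu+O(\nu\varepsilon)$. The contribution of $\Omega$ is $O(\varepsilon^2)$. ∎

## 5 Convergence to a Nonstationary Point under Exact Line Search

In our first cycle, $z$ visits the vertices of a square. Near each vertex, the main curved part of $\chi$ is a cone whose apex is the next vertex. Newton directions therefore aim at that vertex, and the line search stops close to it.

**Theorem 5.1.** *There is a coercive polynomial $f$ on $\mathbb R^5$, with $\nabla f(0)\ne0$ and $\nabla^2f(x)\succ0$ for all $x\ne0$, such that the damped Newton method with exact line search converges to $0$ from every point of a nonempty open set.*

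*Proof.* **Step 1: the polynomial.** Let $n=4$ and $E:=\mathbb R^2\times\{0\}$. For $j\in\mathbb Z/4$, let $z_j\in E$ be the vertices $(\pm\frac12,\pm\frac12,0,0)$ in cyclic order. Put
$$v_j:=z_{j+1}-z_j,\qquad p_j:=2z_j=v_{j-1}-v_j.$$
Consecutive vectors $v_j$ are orthonormal. Writing $z-z_j=\eta v_j+y$ with $y\perp v_j$, define near $z_j$
$$q_j(z):=\frac{10\|y\|^2}{1-\eta},\qquad\chi_j(z):=\tfrac12+p_j^T(z-z_j)+q_j(z)+\|z-z_j\|^8.$$
The function $q_j$ is convex and is homogeneous of degree one about $z_{j+1}$. Thus, for $v:=z_{j+1}-z$,
$$\nabla^2q_j(z)v=0,\qquad\nabla q_j(z)^Tv=-q_j(z).\tag{5.1}$$
The affine parts of the $\chi_j$ are tangents of $\|z\|^2$, so (2.1) holds. Take $\chi$ from Lemma 2.2, and use Type I with $\iota=1$.

We verify (4.5). Let $e:=\|z-z_j\|$ be small. Then
$$H\succeq\nabla^2q_j(z)+(e^6+\varepsilon)I.$$
Since $Bv_j\perp E$ and $\nabla^2\chi(z_j)v_j=0$, formula (4.4) gives $b^Tv_j=O(e+\varepsilon)$. If $u_\perp$ is the component of $u$ orthogonal to $v_j$, then
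$$u^T\nabla^2q_j(z)u=\frac{20}{1-\eta}\Big\|u_\perp+\frac{v_j^Tu}{1-\eta}\,y\Big\|^2.$$
Using $e^2\le\varepsilon^{-2/3}(e^6+\varepsilon)$, we conclude that
$$(b^Tu)^2\le Cu^T\nabla^2q_j(z)u+C(e^2+\varepsilon^2)\|u\|^2\le C\varepsilon^{-2/3}u^THu.$$
This is (4.5). Lemma 4.1 now supplies $f$, with $\nabla f(0)=(1,0)$ and with (4.7) valid for small $s$.

**Step 2: the Newton direction.** Let $U$ be the nonempty open set on which $0<s<\bar s$ and, for some $j$,
$$\|z-z_j\|<\varepsilon^{1/3},\qquad\operatorname{dist}(z;E)<\varepsilon^{1/2}.\tag{5.2}$$
We show that $U$ is invariant when $\bar s$ is small.

Fix $x\in U$. By (5.1), in an orthonormal basis beginning with $v/\|v\|$,
$$H=\operatorname{diag}(\varepsilon,H')+O(\varepsilon^2),\qquad H'\succeq I.$$
Both $p$ and $v$ lie within $O(\sqrt\varepsilon)$ of $E$, and $BE\perp E$. Hence
$$b^Tv=p^TBv+O(\varepsilon)=O(\sqrt\varepsilon).$$
This proves (4.8). Solving (4.9) in the same basis and using (5.1), we obtain
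$$u=\lambda v+O(\nu),\qquad\varepsilon\lambda=-\frac{p_j^Tv}{\|v\|^2}+O(\omega).$$
Now $v=v_j-(z-z_j)$, $-p_j^Tv=1+p_j^T(z-z_j)$, and $\|v\|^{-2}=1+2\eta+O(e^2)$. Therefore $\varepsilon u=v_j+r$, where
$$\|r\|\le(3+\sqrt2)e+o(\varepsilon^{1/3})\le5\varepsilon^{1/3}.$$

**Step 3: the line search.** Let $t=(1+h)/\lambda$ with $|h|\le\varepsilon^{1/3}/2$. Then $t=\varepsilon(1+o(1))$, and both $z+tu$ and $z(t)$ have the form
$$z_{j+1}+hv+O(\nu\varepsilon).\tag{5.3}$$
It follows that $\nabla\chi(z+tu)=p_{j+1}+20hv_j+O(\varepsilon^{2/3})$. Since $p_{j+1}^Tv_j=1$, the right side of (4.10) equals
$$20h+p_{j+1}^Tr+o(\varepsilon^{1/3}).$$
As $|p_{j+1}^Tr|<8\varepsilon^{1/3}$, this is negative at $h=-\varepsilon^{1/3}/2$ and positive at $h=\varepsilon^{1/3}/2$. By strict convexity, the exact minimizer lies between these two steps.

The step changes $\varepsilon$ by a factor $1+o(1)$. Thus (5.3) shows that the new iterate satisfies (5.2) with $j+1$ in place of $j$. By (4.2) and (4.9),
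$$s_+=s-(1+o(1))s^J.$$
So $U$ is invariant and $s_k\downarrow0$. Since $w^k=O(s_k^2)$, we conclude that $x^k\to0$. ∎

## 6 Convergence to a Nonstationary Point under Backtracking

Backtracking is harder to trap, because its step sizes lie on a fixed grid and cannot correct a small error in the length of $d^k$. We therefore store the current step size in the iterate.

Let $n=2$, $z=(\xi,\zeta)$ and $R:=1/\gamma$. The coordinate $\zeta$ will stay close to $\sqrt{t_*}$ for a grid value $t_*$, while $\xi$ follows the *short loop* $0\to1\to0$. This loop cancels errors to first order. As $s$ decreases, the Armijo test eventually accepts a longer step. That triggers the *long loop* $0\to R\to0$, which replaces $t_*$ by $\gamma t_*$.

We first prescribe $\phi(\xi):=\chi(\xi,0)$ at five points. Put $S:=8R^2/(R-1)$, choose a positive integer $i$ with $R^i\ge RS$, and let $W:=10R^{i+4}$.

| $\xi$ | $1-R$ | $0$ | $1$ | $R$ | $R^2$ |
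|---|---|---|---|---|---|
| $\phi(\xi)$ | $W$ | $0$ | $0$ | $4R^2$ | $W$ |
| $\phi'(\xi)$ | $-2W/(R-1)$ | $-1$ | $1$ | $S$ | $2W/(R-1)$ |

The slope of each chord between consecutive points lies strictly between the prescribed slopes at its ends. Hence (2.1) holds.

For $j\in\{0,1,R\}$ and $\eta:=\xi-j$, use near $(j,0)$ the function
$$\chi_j:=\phi(j)+\phi'(j)\eta+\eta^8+\tfrac12a_j(\eta)\zeta^2,$$
where, with $m:=\gamma(\sqrt\gamma-1)$,
$$a_0(\eta)=a_1(\eta):=4+\eta^2,\qquad a_R(\eta):=1+m\eta+(m^2+R^{i-1}S)\eta^2.$$
At the two outer points, use $\phi(j)+\phi'(j)\eta+\eta^2+\zeta^2$.

The functions $h_j:=a_j''/2-(a_j')^2/a_j$ satisfy
$$h_0(\eta)=h_1(\eta)=1+O(\eta^2),\qquad h_R(0)=R^{i-1}S>0.$$
Therefore, near each of the three inner points,
$$\nabla^2\chi_j\succeq c_0\operatorname{diag}(\eta^6+\zeta^2,\,1).\tag{6.1}$$

Take $\chi$ from Lemma 2.2, and let $\iota=0$. The Hessian of $\chi-\chi_j$ is $O(\|(\eta,\zeta)\|^7)$, so (6.1) also holds for $H$. Since $B(1,0)^T=(0,1)^T$, formula (4.4) gives
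$$b_1=O(|\zeta|+\eta^6),\qquad b_2=O(1).\tag{6.2}$$
Thus $b^TH^{-1}b$ is bounded near the inner points. It is also bounded near the outer points, where $H\succ0$. Lemma 4.1 therefore applies to both types.

**Lemma 6.1.** *Fix $\theta\in(0,1)$ and either type. For every sufficiently small $\bar s>0$, there is a nonempty open set $U\subset\mathcal C\cap\{s<\bar s\}$, on which $s$ is bounded away from zero, with the following property. Let $f=\beta+P+\Omega$ be convex, and let (4.7) hold on $\mathcal C\cap\{\underline s<s\le\bar s\}$ for some $\underline s\ge0$. Then the Armijo iterates (1.2) starting in $U$ satisfy*
$$z^k=O(1),\qquad s_k-s_{k+1}\asymp\nu(s_k)s_k^{J+1}\tag{6.3}$$
*as long as $s_k>2\underline s$. Neither $U$ nor the constants depend on $\Omega$, $\alpha$ or $\underline s$.*

*Proof.* **Step 1: trial points.** Consider an iterate with
$$z=\big(j+\eta,\ \sqrt{t_*}(1+\delta)\big),\qquad j\in\{0,1,R\},$$
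where $t_*$ is a power of $\gamma$. Assume that
$$e:=|\eta|+|\delta|=O(\varepsilon^{1/3}),\qquad\kappa:=(1-\theta)t_*/\varepsilon\in[2,5R^2].$$
Then $\zeta\asymp\sqrt\varepsilon$, and (6.1)–(6.2) imply (4.8). More precisely,
$$H=\begin{pmatrix}a_j''\zeta^2/2&a_j'\zeta\\a_j'\zeta&a_j\end{pmatrix}+O(\varepsilon^2),\qquad p+\tau b=\begin{pmatrix}\phi'(j)+O(\omega)\\O(\nu)\end{pmatrix}.$$
Write $u=(U_1/\zeta^2,U_2/\zeta)$ and multiply the second row of the system in (4.9) by $\zeta$. The result is
$$\left[\begin{pmatrix}a_j''/2&a_j'\\a_j'&a_j\end{pmatrix}+O(\varepsilon)\right]\binom{U_1}{U_2}=-\binom{\phi'(j)}0+O(\omega).$$
This matrix has a bounded inverse. Hence, for $t=\lambda t_*$ with bounded $\lambda$, Lemma 4.2 gives
$$\xi(t)=\xi+\Delta+O(\omega),\qquad\frac{\zeta(t)}\zeta=1-\frac{a_j'(\eta)}{a_j(\eta)}\Delta+O(\omega),\tag{6.4}$$
where
$$\Delta:=-\frac{\lambda\phi'(j)}{h_j(\eta)(1+\delta)^2}.$$
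Let $\Delta_0$ be the value of $\Delta$ at $\eta=\delta=0$. For $j=0,1,R$, it equals $\lambda$, $-\lambda$ and $-\lambda R^{1-i}$, respectively.

**Step 2: accepted steps.** Put
$$T(j,\xi):=\phi(\xi)-\phi(j)-\theta\phi'(j)(\xi-j).$$
Integrating (4.10) gives
$$s^{-N}\big(f(x+td)-f(x)-\theta t\nabla f(x)^Td\big)=T(j,j+\Delta_0)-\lambda\kappa+o(1).\tag{6.5}$$
Since $f$ is convex, the steps satisfying (1.4) form an interval containing zero. It therefore suffices to examine neighboring grid values. All those used below are less than one when $s$ is small.

- **At $j=1$.** We have $T(1,0)=\theta<1$ and $T(1,1-R)\ge W$. Thus $\lambda=1$ passes and $\lambda=R$ fails. The accepted step is $t_*$.
- **At $j=R$.** We have $T(R,0)<RS\le R^i$. Since $\phi$ decreases on $(-\infty,0]$, we also have $T(R,R-R^2)\ge W-4R^2\ge6R^{i+4}$. Thus $\lambda=R^i$ passes and $\lambda=R^{i+1}$ fails. The accepted step is $R^it_*$.
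- **At $j=0$.** We have $T(0,1)=\theta$ and $T(0,R^2)\ge W$, so the accepted step is $t_*$ or $Rt_*$. Moreover, $T(0,R)=R\kappa_*$, where $\kappa_*:=4R+\theta$. The step $t_*$ can be selected only if $\kappa\le\kappa_*+o(1)$, and the step $Rt_*$ only if $\kappa\ge\kappa_*-o(1)$.

Each of these steps multiplies $s$ by $1+t\tau$, where $-t\tau\asymp\nu\varepsilon$. In particular, for fixed $t_*$, it increases $\kappa$ by a factor $1+o(1)$.

**Step 3: the two loops.** Since $e^2=O(\omega)$, formula (6.4) for the step $0\to1$ gives
$$\eta'=\eta-2\delta+O(\omega),\qquad\delta'=\delta-\eta/2+O(\omega).$$
The following step $1\to0$ gives
$$\eta''=\eta'+2\delta'+O(\omega)=O(\omega),\qquad\delta''=\delta'+\eta'/2+O(\omega)=O(\omega).$$
A short loop therefore reduces any error $e=O(\varepsilon^{1/3})$ to $o(\varepsilon^{1/3})$.

In a long loop, the step $0\to R$ multiplies $\zeta$ by $1+O(\varepsilon^{1/3})$. The step $R\to0$ multiplies it by
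$$1+mR+O(\varepsilon^{1/3})=\sqrt\gamma+O(\varepsilon^{1/3}).$$
Both steps keep $\eta=O(\varepsilon^{1/3})$. After replacing $t_*$ by $\gamma t_*$, we are again at $j=0$ with $e=O(\varepsilon^{1/3})$.

**Step 4: induction.** Call an iterate *regular* if, for some grid value $t_*$,
$$j=0,\qquad e<\varepsilon^{1/3},\qquad3<\kappa<\sqrt R\,\kappa_*.$$
Note that $\sqrt R\,\kappa_*<5R^2$.

If a short loop starts at a regular iterate, then $\kappa\le\kappa_*+o(1)$. By Step 3, it ends at a regular iterate.

If a long loop starts there, then $\kappa\ge\kappa_*-o(1)$. The new value of $\kappa$ satisfies
$$4-o(1)\le\kappa\le\kappa_*/\sqrt R+o(1).$$
By Step 2, the next loop must be short, and it ends at a regular iterate.

Thus every regular iterate is followed by another within four steps. Constants accumulate over at most four steps, so one sufficiently small $\bar s$ works throughout. Take for $U$ the regular points associated with one sufficiently small grid value $t_*$. This set is nonempty and open, $s$ is bounded away from zero on it, and (6.3) follows from Steps 2 and 3. ∎

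We can now prove the main result.

**Theorem 6.2.** *For every $\gamma\in(0,1)$, there is a coercive polynomial $f$ on $\mathbb R^3$ such that*
$$\nabla f(0)=(1,0,0),\qquad\nabla^2f(x)\succ0\quad\text{for all }x\ne0,$$
*with the following property. For every $\theta\in(0,1)$, the damped Newton method with Armijo parameters $(\theta,\gamma)$ is well defined and converges to the nonstationary point $0$ from every point of a nonempty open set.*

*Proof.* Take the Type I polynomial of Lemma 4.1, whose construction does not involve $\theta$. With $\alpha=0$, condition (4.7) holds on $\mathcal C$ for all small $s$. Lemma 6.1 with $\underline s=0$ gives $s_k-s_{k+1}\asymp s_k^J$ and $w^k=O(s_k^2)$. Hence $s_k>0$ for all $k$, and
$$\|x^k\|\asymp k^{-1/(J-1)}\to0.\qquad∎$$

The damped method is affine invariant, and any bounded set can be mapped into a given nonempty open set by an affine bijection. Hence, in Theorems 5.1 and 6.2, *any prescribed bounded set can be made to consist entirely of failing starting points*, without changing the degree.

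Type II places the minimizer at the origin and covers the remaining regularization exponents.

**Theorem 6.3.** *Let $\theta,\gamma\in(0,1)$ and $\bar\alpha,c,\rho>0$. There are a strictly convex coercive polynomial in at most three variables, minimized at the origin, and a nonempty open set of starting points from which (1.2)–(1.4) satisfies*
$$\liminf_{k\to\infty}k\|x^k\|>0.$$
*In particular, the iterates do not converge R-linearly.*

*Proof.* For $\rho<1$, use (3.1). For $\rho=1$, use Theorem 3.1.

For $\rho>1$, take the Type II polynomial of Lemma 4.1, with $L$ so large that $\rho(M-1)>M+3J$. Since $P$ is divisible by $s^{N-3D}$, we have $\|\nabla f\|=O(s^{M-1})$ on $\mathcal C$. Thus $\alpha=o(s^{N+2J})$, and (4.7) holds for small $s$. Lemma 6.1 gives $s_k-s_{k+1}\asymp s_k^{J+1}$, so $\|x^k\|\asymp k^{-1/J}$. ∎

Adding a quadratic term restores convergence of the damped method, but the obstruction remains visible in its iteration count.

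**Corollary 6.4.** *Let $f$ be the polynomial of Theorem 6.2, fix $\theta\in(0,1)$, and put $f_\mu:=f+\mu\|x\|^2$. There are a nonempty open set $U$ and a constant $c_0>0$ such that, for all small $\mu>0$, the damped Newton method with Armijo backtracking on $f_\mu$ satisfies*
$$f_\mu(x^k)-\min f_\mu\ge c_0\qquad\text{whenever }x^0\in U\text{ and }k\le c_0\mu^{-1/4}.$$
*The condition number of $f_\mu$ on the initial sublevel set is $O(1/\mu)$.*

*Proof.* Replace $\Omega$ by $\Omega+\mu\|x\|^2$. Since $N=J$, condition (4.7) holds for $\underline s<s\le\bar s$, where $\underline s=C\mu^{1/(3J)}$ and $\bar s$ is independent of $\mu$. By (6.3), the number of iterations needed to reach $s_k\le2\underline s$ is at least
$$c_0\underline s^{-(J-1)}\ge c_0\mu^{-1/4}.$$
Until then, $f_\mu(x^k)=s_k+O(s_k^2)>0$. On the other hand, $f(0)=0$ and $\nabla f(0)\ne0$, so $\min f_\mu\le\frac12\min f<0$ for small $\mu$.

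Finally, the initial sublevel sets lie in one compact set, on which $2\mu I\preceq\nabla^2f_\mu\preceq CI$. ∎

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).

[2] B. Barna, Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen II, *Publ. Math. Debrecen* 4 (1956).

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022).

[4] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[5] Y.-H. Dai, A perfect example for the BFGS method, *Math. Program.* 138 (2013).

[6] A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.* 27 (1985).

[7] F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, *Math. Program.* 158 (2016).

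[8] C.-p. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470 (2026).

[9] D.-H. Li, M. Fukushima, L. Qi and N. Yamashita, Regularized Newton methods for convex minimization problems with singular solutions, *Comput. Optim. Appl.* 28 (2004).

[10] W. F. Mascarenhas, Newton's iterates can converge to non-stationary points, *Math. Program.* 112 (2008).

[11] B. S. Mordukhovich, X. Yuan, S. Zeng and J. Zhang, A globally convergent proximal Newton-type method in nonsmooth convex optimization, *Math. Program.* 198 (2023).

[12] M.-C. Yue, Z. Zhou and A. M.-C. So, A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo–Tseng error bound property, *Math. Program.* 174 (2019).
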